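# Estimation of fully nonparametric transformation models on the whole support of the response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $\Lambda(Y)=m(X)+\varepsilon$, in which $\varepsilon$ is independent of $X$, and the increasing transformation $\Lambda$, the function $m$ and the error law are unknown. Colling and Van Keilegom (2019) proved root-$n$ weak convergence for an estimator of $\Lambda$ on compact sets inside the support of $Y$. We construct a rank-based estimator and prove weighted weak convergence on the entire support. We assume that $m(X)$ is bounded and regularly distributed, that the error density is positive and twice continuously differentiable with tails of von Mises type, and that $P(Y>0\mid X=x)$ can be estimated uniformly at a polynomial rate faster than $n^{-1/4}$. Let $p=F_Y(y)\{1-F_Y(y)\}$, and let $\tau$ be $p$ divided by the density of $\Lambda(Y)$ at $\Lambda(y)$. The error at $y$ is then $O_P(\tau(1+\tau)/\sqrt{np})$. This rate is locally minimax in the tails as long as $np\ge(1+\tau)^2$. Uniformity in $y$ costs a factor $\sqrt{\log\log(1/p)}$, which no estimator can avoid. We also obtain confidence intervals at points that move into the tails with $np/(1+\tau)^2\to\infty$.

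*Keywords:* Minimax rate, Nonparametric transformation, Ranks, Tail estimation, Weighted weak convergence.

## 1. Introduction

A response is often transformed so that the covariates act on it additively, with an error whose law does not depend on them. This is most useful for skewed or long-tailed responses, and the extreme observations are then the ones that the transformation moves most.

Box and Cox (1964) took both the transformation and the regression function to be parametric. Linton et al. (2008) allowed a nonparametric regression function. Horowitz (1996), Ye and Duan (1997) and Chen (2002) kept a linear regression function and estimated an unknown transformation at the root-$n$ rate on bounded intervals.

Here neither function is parametric. We observe $n$ independent copies of $(X,Y)$, where $X\in\mathbb R^d$ and
$$\Lambda(Y)=m(X)+\varepsilon. \tag{1.1}$$
The function $\Lambda$ is strictly increasing, and $\varepsilon$ is independent of $X$ with unknown law.

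Chiappori et al. (2015) gave a root-$n$ estimator of $\Lambda$ in this model. Because it behaves poorly for long-tailed responses, Colling and Van Keilegom (2019) proposed to smooth the ranks of $Y$ instead of $Y$ itself. Their Theorem 5.1 and Corollary 5.1 give weak convergence of $\sqrt n(\widehat\Lambda-\Lambda)$ on a compact set inside the support, when the joint density has at least $d+5$ derivatives. Colling and Van Keilegom (2020) and Kloodt et al. (2019) build on that result, and Kloodt (2020) treats heteroscedastic errors. All the limit theorems we know of for an unknown error law are confined to compact sets. They leave open how well $\Lambda$ can be estimated in the tails.

We remove this restriction and determine the rate in the tails. Let $g$ be the density of $\Lambda(Y)$, and put
$$p(y)=F_Y(y)\{1-F_Y(y)\},\qquad \tau(y)=\frac{p(y)}{g(\Lambda(y))},$$
$$\sigma(y)=\frac{\tau(y)\{1+\tau(y)\}}{\sqrt{p(y)}},\qquad \ell(y)=\sqrt{\log\log\frac4{p(y)}}. \tag{1.2}$$
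Our estimator has error $O_P(\sigma(y)/\sqrt n)$ at every $y$. The process $\sqrt n(\widehat\Lambda-\Lambda)/W$ converges weakly on the whole support whenever $W$ is positive and continuous and $W/(\sigma\ell)\to\infty$ at both ends. If instead $W/(\sigma\ell)\to0$ at one end, no estimator keeps this process bounded uniformly over a neighbourhood of the model, even when $m$ is known.

These results need a bounded $m(X)$ with a regular distribution, a positive $C^2$ error density with regular tails, and a sufficiently accurate pilot regression estimator. Normal, logistic, extreme value and Student errors are allowed. Errors with bounded support are not. No derivative of $\Lambda$ or of the covariate density is needed. The optimality statements concern rates, and we do not claim efficient constants.

The results have the form of the weighted limit theorems of Chibisov (1964) and O'Reilly (1974) for the empirical process, and of Csörgő and Révész (1978) for the quantile process. The factor $1+\tau$ has no counterpart there. It is caused by the unknown error law.

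Section 2 explains the approach, Section 3 identifies $\Lambda$, and Section 4 defines the estimator. Section 5 states the assumptions and theorems, Section 6 gives examples, and Section 7 contains the proofs.

## 2. Main idea of the estimation procedure

We fix location and scale by $\Lambda(0)=0$ and $\Lambda(1)=1$. We do not centre $\varepsilon$, so it need not have a mean. Write $T=m(X)$ and $Z=\Lambda(Y)$. Let $F$ and $f$ be the distribution function and density of $\varepsilon$, and let $Q$ be the quantile function of $T$, with $t_-=Q(0)$ and $t_+=Q(1)$.

Horowitz (1996) and Chiappori et al. (2015) recover $\Lambda'$ from the ratio of two partial derivatives of the conditional distribution function of $Y$. Both derivatives vanish in the tails, which makes their ratio hard to control there. We start from the same relation, but average over the covariate before dividing. An integration by parts, as in average derivative estimation (Powell et al., 1989), then removes the derivative in the covariate. The result is an integral of Nelson–Aalen type (Aalen, 1978) that needs no smoothing in $y$.

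The averaging is over the rank of $T$. This is also the rank of
$$r(X)=P(Y>0\mid X)=1-F(-T),$$
so an ordinary regression estimator is enough to sort the observations.

## 3. Identification of $\Lambda(\cdot)$

Let $U$ be the probability integral transform of $T$, randomized at atoms. Then $U$ is uniform and $T=Q(U)$. Define
$$a(u)=u(1-u)Q'(u),\qquad b(u)=2u-1,$$
$$A(y)=E[a(U)1_{\{Y\le y\}}],\qquad B(y)=E[b(U)1_{\{Y>y\}}].$$
The weight $a$ is a version of the kernel of Stein (1986). Also put
$$\varphi(y,u)=P(Y\le y\mid U=u),\qquad \Phi(s,t)=\int_0^1f(v-s)f(v-t)\,dv.$$
Throughout, $\int_0^y$ means $\int_{(0,y]}$ for $y\ge0$ and $-\int_{(y,0]}$ for $y<0$.

**Theorem 3.1.** *Assume (A1) and (A2) of Section 5.1. Let $\mathcal Y_0\supset[0,1]$ be a compact interval in $\mathcal Y$ such that $f$ is positive and continuous on $\Lambda(\mathcal Y_0)-[t_-,t_+]$. Then, for $y\in\mathcal Y_0$,*
$$B(y)=E[a(U)f(\Lambda(y)-T)]>0,\qquad \Lambda(y)=\int_0^y\frac{dA}{B}. \tag{3.1}$$
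*The function $a$ is determined, up to scale and null sets, by $a(u)q(u,u')=a(u')q(u',u)$, where*
$$q(u,u')=-u'(1-u')\int_0^1\partial_{u'}\varphi(y,u')\,\varphi(dy,u).$$

**Proof.** We have $\varphi(y,u)=F(\Lambda(y)-Q(u))$ and $b(u)=-\{u(1-u)\}'$. Integration by parts in $u$ gives the formula for $B$, and hence $dA=B\,d\Lambda$. Moreover $q(u,u')=a(u')\Phi(Q(u),Q(u'))$, and $\Phi$ is symmetric and positive. □

The law of $(U,Y)$ is determined by that of $(X,Y)$, and the scale of $a$ is fixed by $\Lambda(1)=1$. Hence $\Lambda$ is identified.

## 4. Definition of the new estimator

**Blocks.** The first $\lfloor n/4\rfloor$ observations form a pilot sample. From it compute the empirical distribution function $\widehat F_Y$, and an estimator $\widehat r$ of $r$ based on the pairs $(X_i,1_{\{Y_i>0\}})$. Sort the other $n_1$ observations by $\widehat r(X_i)$, breaking ties at random.

Choose a trimming fraction $\eta$ and an integer $J$. Put $k_0=\lceil\eta n_1\rceil$, let $N$ be the largest integer with $J(3N+1)\le n_1-2k_0$, and put $k_j=k_0+j(3N+1)$. For $1\le j\le J$, block $j$ consists of the $3N$ observations with ranks strictly between $k_{j-1}$ and $k_j$.

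Split each block at random into three groups of size $N$. Let $\widehat F_j^{(i)}$ be the empirical distribution function of the responses in group $i$ of block $j$. We write $\sum_{(i)}$ for a sum over the $i$th groups of all blocks; inside such a sum, $j$ is the block of the observation. Set
$$w_j=\frac jJ\Big(1-\frac jJ\Big),\qquad b_j=J(w_{j-1}-w_j)=\frac{2j-1-J}{J},$$
and, for $1\le j<J$,
$$\widehat D_j=\widehat F_j^{(1)}-\widehat F_{j+1}^{(1)},\qquad \bar F_j^{(i)}=\tfrac12\big(\widehat F_j^{(i)}+\widehat F_{j+1}^{(i)}\big).$$

**Weights.** Put $\widehat q_{jk}=w_k\int_0^1\widehat D_k\,d\bar F_j^{(2)}$, and solve the linear system
$$\widehat a_j\sum_k\widehat q_{jk}=\sum_k\widehat a_k\widehat q_{kj}\quad(1\le j<J),\qquad\sum_j\widehat a_j=J. \tag{4.1}$$
Estimating scores from the balance equations of a nearly reversible chain is the idea behind rank centrality (Negahban et al., 2017).

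**Transformation.** Define
$$\widehat A=\frac1J\sum_j\widehat a_j\bar F_j^{(3)},\qquad \widehat B(y)=\sum_jw_j\widehat D_j(y)=\frac1{NJ}\sum_{(1)}b_j1_{\{Y>y\}}.$$
We prevent the denominator from falling below its own noise level by setting
$$\widehat B_+=\max\big\{\widehat B,\sqrt{\widehat p/n}\big\},\qquad \widehat p=\max\{\widehat F_Y(1-\widehat F_Y),1/n\}.$$
The estimator is
$$\widehat\Lambda(y)=\frac{\widetilde\Lambda(y)}{\widetilde\Lambda(1)},\qquad\widetilde\Lambda(y)=\int_0^y\frac{d\widehat A}{\widehat B_+}. \tag{4.2}$$
We set it to zero if (4.1) has no unique solution or if $\widetilde\Lambda(1)=0$.

**Variance in the tails.** For $y>0$ let $\widehat H_y(v)=\int_{(0,y]}1_{\{t<v\}}\,d\widehat\Lambda(t)/\widehat B_+(t)$. For $y<0$ use the interval $(y,0]$ and the indicator $1_{\{t\ge v\}}$. Put
$$\widehat v(y)=\sum_t\{\widehat\Lambda(t)-\widehat\Lambda(t-)\}^2+\frac1{(NJ)^2}\sum_{(1)}b_j^2\widehat H_y(Y)^2,$$
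where the first sum runs over the same interval.

## 5. Asymptotic results

### 5.1. Notations and assumptions

The notation $x\asymp x'$ means that $x/x'$ is bounded above and below by positive constants. We use the following conditions.

**(A1)** The error is independent of $X$ and has a density $f$. The response takes values in an open interval $\mathcal Y\supset[0,1]$. On $\mathcal Y$, $\Lambda$ is continuous and strictly increasing, with $\Lambda(0)=0$ and $\Lambda(1)=1$.

**(A2)** $T$ is bounded and not constant, $Q$ is absolutely continuous, and $a$ is bounded.

**(A3)** $\eta\asymp n^{-\alpha}$ and $J\asymp n^{1/4+2\alpha}$ for some $0<\alpha\le1/40$.

**(A4)** $P(\|\widehat r-r\|_\infty\le n^{-1/4-3\alpha})\to1$.

**(A5)** There is a positive $C^2$ density $f_0$ on $\mathbb R$ such that $f_0'\ne0$ outside a compact set and $f_0f_0''/(f_0')^2$ has limits in $[1,2)$ at $+\infty$ and at $-\infty$. Let $\kappa$ be a positive $C^1$ function equal to $f_0/|f_0'|$ outside a compact set. The density $f$ is $C^2$ and, for some $C_0$,
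$$C_0^{-1}f_0\le f\le C_0f_0,\qquad|f^{(i)}|\le C_0f_0\kappa^{-i}\quad(i=1,2).$$

**(A6)** For some $C$, $a(u)\le C\min\{Q(u)-t_-,\,t_+-Q(u)\}$ almost everywhere, and $P(|T-t_\pm|\le2s)\le CP(|T-t_\pm|\le s)$ for all $s>0$.

Suppose that $X$ has a density bounded above and below on a cube, and that $r$ is Hölder of order $s>d/2$. A local polynomial estimator then has uniform error $O_P((\log n/n)^{s/(2s+d)})$ (Stone, 1982), so (A4) holds for small $\alpha$. Any other estimator that satisfies (A4) may be used.

Condition (A5) is a von Mises condition as in extreme value theory (de Haan and Ferreira, 2006). The estimator does not use $f_0$. Conditions (A2) and (A6) hold if $T$ has a density of order $(t-t_-)^{\rho_--1}(t_+-t)^{\rho_+-1}$ with $\rho_\pm>0$. A nonconstant linear $m$ with the above design is one example.

To describe the limit process, put $\beta^h(v)=E[a(U)h(T)f(v-T)]$ and $\beta=\beta^1$, so that $B=\beta\circ\Lambda$. Let $\chi_z(t)=\int_0^zf(v-t)/\beta(v)\,dv$, and let $h=h_z$ solve
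$$E\big[a(U)\Phi(t,T)\{h(t)-h(T)\}\big]=\chi_z(t)-\frac{E[a(U)\chi_z(T)]}{E\,a(U)},\qquad t\in[t_-,t_+]. \tag{5.1}$$
We show below that there is a $C^1$ solution, unique up to an additive constant. With $b^h(u)=b(u)h(Q(u))-a(u)h'(Q(u))$, define
$$\begin{aligned}
\psi_{1,z}&=\int_0^1\{b^h(U)\beta(v)-b(U)\beta^h(v)\}1_{\{Z>v\}}dv-b(U)\int_0^z\frac{1_{\{Z>v\}}}{\beta(v)}dv,\\
\psi_{2,z}&=a(U)\{\beta^h(Z)-h(T)\beta(Z)\}1_{\{0<Z\le1\}},\\
\psi_{3,z}&=a(U)\{1_{\{Z\le z\}}-1_{\{Z\le0\}}\}/\beta(Z).
\end{aligned}$$
Let $\mathcal N_0$ be the centred Gaussian process with covariance $4\sum_{i=1}^3E\operatorname{Cov}(\psi_{i,z},\psi_{i,z'}\mid U)$, and put
$$\mathcal N(y)=\mathcal N_0(\Lambda(y))-\Lambda(y)\mathcal N_0(1).$$

For the minimax statements, fix a model $P$ and a constant $C_1\ge C_0$. The neighbourhood $\mathcal P$ consists of the models $P^\circ$, with transformation $\Lambda^\circ$, that have the following properties:

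- they have the same $m$, the same $\mathcal Y$ and the same law of $(X,1_{\{Y>0\}})$ as $P$;
- they satisfy (A1), and (A5) with the same $f_0$ and $\kappa$ and with $C_1$ in place of $C_0$;
- their functions $p$ and $\sigma$ are within a factor $C_1$ of those of $P$.

Finally, put $s_n(y)=\sqrt{np(y)}/\{1+\tau(y)\}$, so that $\sigma/\sqrt n=\tau/s_n$.

### 5.2. Main theorems

The first theorem is the analogue for (4.2) of the known results on compact sets. It uses no tail condition and is a step towards Theorem 5.2, our main result.

**Theorem 5.1.** *Assume (A1)–(A4). Let $\mathcal Y_0\supset[0,1]$ be a compact interval in $\mathcal Y$ such that $f$ is positive and $C^2$ on $\Lambda(\mathcal Y_0)-[t_-,t_+]$. Then $\sqrt n(\widehat\Lambda-\Lambda)$ converges weakly to $\mathcal N$ in $\ell^\infty(\mathcal Y_0)$.*

**Theorem 5.2.** *Assume (A1)–(A6). Then:*

*(i)* $\displaystyle\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{y\in\mathcal Y}P\big\{\sqrt n|\widehat\Lambda(y)-\Lambda(y)|>M\sigma(y)\big\}=0$.

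*(ii)* $\displaystyle\sup_{y\in\mathcal Y}\frac{\sqrt n|\widehat\Lambda(y)-\Lambda(y)|}{\sigma(y)\ell(y)}=O_P(1)$.

*(iii) If $W$ is positive and continuous and $W/(\sigma\ell)\to\infty$ at both ends of $\mathcal Y$, then $\sqrt n(\widehat\Lambda-\Lambda)/W$ converges weakly to $\mathcal N/W$ in $\ell^\infty(\mathcal Y)$.*

*Statements (i) and (ii) hold uniformly over $\mathcal P$.*

**Theorem 5.3.** *Assume (A1)–(A6). If $y_n$ tends to an end of $\mathcal Y$ and $s_n(y_n)\to\infty$, then*
$$\frac{\widehat\Lambda(y_n)-\Lambda(y_n)}{\sqrt{\widehat v(y_n)}}\xrightarrow{d}N(0,1).$$
*Moreover, $n\widehat v(y_n)/\sigma^2(y_n)$ is bounded away from zero and infinity in probability.*

**Theorem 5.4.** *Assume (A1), (A2), (A5) and (A6), and let $C_1$ be large enough. The infima below are over all estimators, including those that use $m$ and the law of $X$.*

*(i) There is $c>0$ such that, for every $y_n$ tending to an end of $\mathcal Y$,*
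$$\liminf_n\inf_{\check\Lambda}\sup_{P^\circ\in\mathcal P}P^\circ\Big\{|\check\Lambda(y_n)-\Lambda^\circ(y_n)|\ge c\min\Big(\frac{\sigma(y_n)}{\sqrt n},\tau(y_n)\Big)\Big\}\ge\frac14.$$

*(ii) If $W>0$ and $W/(\sigma\ell)\to0$ at one end of $\mathcal Y$, then for every $M$,*
$$\liminf_n\inf_{\check\Lambda}\sup_{P^\circ\in\mathcal P}P^\circ\Big\{\sup_{y\in\mathcal Y}\frac{\sqrt n|\check\Lambda(y)-\Lambda^\circ(y)|}{W(y)}>M\Big\}\ge\frac12.$$

**Remark 5.1.** The pointwise upper and lower bounds match when $s_n(y_n)\ge1$. Beyond that range we do not claim pointwise optimality. Since $\sigma\to\infty$ at both ends, Theorem 5.4(ii) applies to $W=1$. The unweighted statement on compact sets therefore cannot extend to $\mathcal Y$, uniformly over $\mathcal P$, for any estimator.

**Remark 5.2.** If the distribution function $G$ of $Z$ were known, $G^{-1}(\widehat F_Y(y))$ would have error $O_P(\tau/\sqrt{np})$ when $np\to\infty$. The lower bounds hold with $m$ known, so the extra factor $1+\tau$ is due to the unknown error law. It is bounded for exponential or lighter tails and unbounded for heavier ones.

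## 6. Examples

Assume (A1)–(A4) and (A6). Each density in Table 1 satisfies (A5) with $f_0=f$, and the orders follow from Lemma 7.3 and (7.13).

| Error law | Order of $\tau$ | Order of $\sigma/\sqrt n$ |
|---|---|---|
| Normal | $\{\log(1/p)\}^{-1/2}$ | $\{np\log(1/p)\}^{-1/2}$ |
| Logistic | $1$ | $(np)^{-1/2}$ |
| Extreme value, longer tail | $1$ | $(np)^{-1/2}$ |
| Extreme value, shorter tail | $1/\log(1/p)$ | $(np)^{-1/2}/\log(1/p)$ |
| Student $t_\nu$ | $p^{-1/\nu}$ | $p^{-2/\nu}(np)^{-1/2}$ |

*Table 1. Rates at a point with tail probability of order $p$.*

For normal errors, Theorem 5.2(ii) and the bound $1/\min_ip(Y_i)=O_P(n)$ give
$$\max_{1\le i\le n}|\widehat\Lambda(Y_i)-\Lambda(Y_i)|=O_P\Big(\sqrt{\log\log n/\log n}\Big).$$
Thus all the responses, including the extreme ones, are transformed consistently.

For Student errors, $\Lambda(y_n)$ can be estimated consistently over $\mathcal P$ in the tails if and only if $p(y_n)n^{\nu/(\nu+4)}\to\infty$. With $G$ known, the weaker condition $p(y_n)n^{\nu/(\nu+2)}\to\infty$ would suffice.

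Taking $W=\sigma\ell^2$ shows that $\sqrt n(\widehat\Lambda-\Lambda)$ converges weakly in $L^1(F_Y)$, with no trimming of the response. This holds for all the laws in the table, provided that $\nu>4$ in the last row.

## 7. Appendix: Proofs of the main results

The estimator uses the responses only through their order relative to each other and to $0$, $1$ and $y$. In proving Theorems 5.1–5.3 we may therefore take $\Lambda$ to be the identity, so that $Y=Z$ and $B=\beta$.

Throughout, $n$ is large and $c,C$ are positive constants. For a function $h$ on $[t_-,t_+]$, $\|h\|$ is its supremum norm plus its Lipschitz constant. Put
$$\delta=\frac1{J\eta},\qquad\varrho=\frac{\log n}{\sqrt N},\qquad f^*(v)=\max_{0\le i\le2}\ \sup_{t_-\le t\le t_+}|f^{(i)}(v-t)|.$$
By (A3), $NJ/n\to1/4$ and
$$\delta^2+\frac{\varrho}{\sqrt N}=O\Big(\frac\eta{\sqrt n}\Big),\qquad \delta+J(\varrho+\delta^2)=O(\eta),\qquad\frac{\log n}{\sqrt n}=O\Big(\frac{\eta^2}J\Big). \tag{7.1}$$

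**Lemma 7.1.** *Let $(c_i,Z_i)$ be independent pairs with $\sum_i Ec_i^2\le v$, and put*
$$\xi=v^{-1/2}\sup_z\Big|\sum_i\big(c_i1_{\{Z_i\le z\}}-E[c_i1_{\{Z_i\le z\}}]\big)\Big|.$$
*Then $E\xi^2\le C$ and, for $M\ge3$ and $x\ge1$,*
$$P(\xi>Mx)\le8e^{-Mx^2/32}+9M^{-2}v^{-2}\sum_iEc_i^4.$$
*The same holds with $1_{\{Z_i>z\}}$.*

**Proof.** Let $\xi^s$ be defined from the uncentred summands multiplied by independent random signs. Symmetrization (van der Vaart and Wellner, 1996, Section 2.3) gives $E\xi^2\le4E(\xi^s)^2$, and $P(\xi>t)\le4P(\xi^s>t/4)$ for $t^2\ge8$.

Given the data, the symmetrized process consists of partial sums of independent signed terms. Doob's inequality gives the moment bound. On $\{\sum c_i^2\le Mv\}$, the maximal form of Hoeffding's inequality gives the exponential term. Chebyshev's inequality bounds the probability of the complement by $\sum Ec_i^4/\{(M-1)v\}^2$. □

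### 7.1. The blocks and the weights

Given the pilot sample, let $V_i$ be the probability integral transform of $\widehat r(X_i)$, randomized with the tie-breaking variables. The $V_i$ are independent and uniform, and the blocks are obtained by sorting them.

Let $\mathcal G$ be generated by the pilot sample and $V_{(k_0)},\dots,V_{(k_J)}$. Given $\mathcal G$, the observations in the groups are independent. Those in block $j$ have the law of $(X,Y)$ given $V_{(k_{j-1})}<V<V_{(k_j)}$, under which $\varepsilon$ is still independent of $T$ with density $f$. Write $E_j$ for expectation under this law, and $F_j,f_j$ for the distribution function and density of $Z$ under it. Put $\bar F_j=(F_j+F_{j+1})/2$.

Let $u_j=k_j/n_1$. With probability tending to one, the bound in (A4) holds and $\max_j|V_{(k_j)}-u_j|\le n^{-1/2}\log n$. Until the end of the proof of Theorem 5.3 we condition on $\mathcal G$, along an arbitrary sequence of outcomes with these two properties. The constants and limits below do not depend on that sequence, so the conclusions also hold unconditionally.

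The quantile functions of $\widehat r(X)$ and $r(X)$ differ by at most $\|\widehat r-r\|_\infty$. The map $t\mapsto1-F(-t)$ has derivative bounded below on $[t_-,t_+]$. Hence $|T-Q(V)|\le C\eta/J$. Also, $Q'\le C/\eta$ on the range covered by the blocks. It follows from (7.1) that $|T-Q(u_j)|\le C\delta$ in block $j$, and that $\mu_j=E_jT$ is within $C\eta/J$ of the average of $Q$ over $[u_{j-1},u_j]$.

For $1\le j<J$, define
$$t_j=\tfrac12(\mu_j+\mu_{j+1}),\qquad a_j=Jw_j(\mu_{j+1}-\mu_j).$$
Since $w_j\le Cu(1-u)$ on $[u_{j-1},u_{j+1}]$,
$$-C\eta\le a_j\le C\eta+C\sup_{[u_{j-1},u_{j+1}]}a\le C. \tag{7.2}$$
At every differentiability point $u\in(0,1)$ of $Q$, we have $a_j\to a(u)$ if $j$ is chosen with $u\in(u_{j-1},u_j]$. In particular, $J^{-1}\sum a_j\to Ea(U)>0$.

The intervals defining the blocks have length $\{1+O(\eta)\}/J$, and $b_j=b(u_j)+O(\eta)$. Therefore
$$\frac1J\sum_jE_j\chi(T)\le2E\chi(T)\qquad\text{for }\chi\ge0, \tag{7.3}$$
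$$\frac1J\sum_jb_j^iE_j\chi(T)=E[b(U)^i\chi(T)]+O(\eta\|\chi\|),\qquad i=1,2. \tag{7.4}$$
Taylor expansion about $\mu_j$ and $t_j$ gives
$$\begin{aligned}
F_j(v)&=F(v-\mu_j)+O(\delta^2f^*(v)),\\
\bar F_j'(v)&=f(v-t_j)+O(\delta^2f^*(v)),\\
F(v-\mu_j)-F(v-\mu_{j+1})&=(\mu_{j+1}-\mu_j)\{f(v-t_j)+O(\delta^2f^*(v))\}.
\end{aligned} \tag{7.5}$$

For Lipschitz $h$, write $h_j=h(t_j)$ and $b_j^h=J(w_{j-1}h_{j-1}-w_jh_j)$, where terms containing $w_0$ or $w_J$ are zero. By (7.2), $|b_j^h|\le C\|h\|$. Summation by parts gives
$$\widehat B^h(v):=\sum_jw_jh_j\widehat D_j(v)=\frac1{NJ}\sum_{(1)}b_j^h1_{\{Z>v\}}.$$
Put $\mathbb B^h=\widehat B^h-E\widehat B^h$ and $\beta_n^h(v)=J^{-1}\sum_ja_jh_jf(v-t_j)$. We drop the superscript when $h=1$, and write $B_n=E\widehat B$. Apply the same summation by parts to the remainders in the first line of (7.5), and use Lemma 7.1. This gives
$$\widehat B^h=\beta_n^h+\mathbb B^h+O(\delta^2\|h\|f^*),\qquad E\sup_v|\mathbb B^h(v)|^2\le C\|h\|^2/n. \tag{7.6}$$

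The scale of $\widehat a$ does not affect $\widehat\Lambda$. From now on we rescale it so that $\sum\widehat a_j=\sum a_j$. For a vector $x$, write $\langle x,\chi\rangle=J^{-1}\sum_jx_j\chi(t_j)$.

**Lemma 7.2.** *Under the assumptions of Theorem 5.1, there is an event $\Omega$, determined by the first and second groups and with probability tending to one, on which (4.1) has a unique solution and $\max_j|\widehat a_j-a_j|\le C\eta$. There is also a linear map $\chi\mapsto h$, with $\|h\|\le C\|\chi\|$, such that*
$$E\big[1_\Omega|\langle\widehat a-a,\chi\rangle-\mathbb L(\chi)|\big]\le C\eta n^{-1/2}\|\chi\|,$$
*where*
$$\mathbb L(\chi)=\int_0^1(\beta_n\mathbb B^h-\beta_n^h\mathbb B)\,dv+\frac1J\sum_ja_j\int_0^1(\beta_n^h-h_j\beta_n)\,d(\bar F_j^{(2)}-\bar F_j).$$
*In particular, $E\mathbb L(\chi)^2\le C\|\chi\|^2/n$.*

**Proof.** For an array $q$, define $(\mathsf Lh)_j=\sum_kq_{jk}(h_j-h_k)$. We use three arrays:
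$$q^0_{jk}=\frac{a_k\Phi(t_j,t_k)}J,\qquad q^1_{jk}=w_k\int_0^1\widehat D_k\,d\bar F_j,\qquad\widehat q_{jk}.$$
Their operators are $\mathsf L^0$, $\mathsf L^1$ and $\widehat{\mathsf L}$. Treating weights as row vectors, (4.1) reads $\widehat a\widehat{\mathsf L}=0$. Symmetry of $\Phi$ gives $a\mathsf L^0=0$.

*Step 1: inversion of $\mathsf L^0$.* We have $\Phi\asymp1$, so (7.2) gives $d_j:=\sum_kq^0_{jk}\asymp1$. The matrix $\Pi_{jk}=q^0_{jk}/d_j$ has row sums one. Its entries are at least $(ca_k^+-Ca_k^-)/J$, and the sum of these bounds over $k$ is bounded away from zero. Thus $\Pi$ contracts the oscillation of a vector by a fixed factor less than one. The vector $(a_jd_j)$ is invariant for $\Pi$, and both its sum and its $\ell^1$ norm are of order $J$.

Given a vector $\chi$, put $\bar\chi=\sum a_j\chi_j/\sum a_j$ and $\gamma_j=(\chi_j-\bar\chi)/d_j$. The invariant vector annihilates $\gamma$, so $\|\Pi^i\gamma\|_\infty$ decreases geometrically. Hence $h=\sum_{i\ge0}\Pi^i\gamma$ satisfies
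$$\mathsf L^0h=\chi-\bar\chi,\qquad\|h\|_\infty\le C\|\chi\|_\infty.$$
When $\chi_j=\chi(t_j)$, the vector $h$ extends to the function
$$h(t)=\frac{\chi(t)-\bar\chi+J^{-1}\sum_ka_k\Phi(t,t_k)h_k}{J^{-1}\sum_ka_k\Phi(t,t_k)}, \tag{7.7}$$
and $\|h\|\le C\|\chi\|$.

If $\sum x_j=0$, then $x\chi=x\mathsf L^0h$ for every $\chi$, and so $\|x\|_1\le C\|x\mathsf L^0\|_1$. Combining this with $x_jd_j=(x\mathsf L^0)_j+\sum_kx_kq^0_{kj}$ gives
$$\|x\|_\infty\le C\|x\mathsf L^0\|_\infty\qquad\text{whenever }\sum_jx_j=0. \tag{7.8}$$

*Step 2: perturbation.* By the Dvoretzky–Kiefer–Wolfowitz inequality, $\max_k\|\widehat D_k-E\widehat D_k\|_\infty\le\varrho$ with probability tending to one. On this event, (7.1) and (7.5) give
$$J\max|q^1-q^0|\le C\eta,\qquad w_k\sup_{[0,1]}|\widehat D_k|\le C/J.$$
Given the first groups, Hoeffding's inequality then gives $J\max|\widehat q-q^1|\le\varrho$ with probability tending to one. Let $\Omega$ be the intersection of these two events.

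For any two arrays,
$$\|x(\mathsf L-\mathsf L')\|_\infty\le2J\max|q-q'|\,\|x\|_\infty.$$
So (7.8) also holds for $\mathsf L^1$ and $\widehat{\mathsf L}$, with a larger constant. Both operators are therefore bijections of the space of zero-sum row vectors. It follows that there are unique null vectors $a^1$ and $\widehat a$ with the same sum as $a$, and that
$$\|a^1-a\|_\infty\le C\eta,\qquad\|\widehat a-a^1\|_\infty\le C\varrho.$$

*Step 3: expansion.* Take $\|\chi\|=1$. By Step 1,
$$\langle\widehat a-a,\chi\rangle=\langle\widehat a,\mathsf L^0h\rangle=-\langle\widehat a,(\mathsf L^1-\mathsf L^0)h\rangle-\langle\widehat a,(\widehat{\mathsf L}-\mathsf L^1)h\rangle.$$
By (7.5) and (7.6),
$$((\mathsf L^1-\mathsf L^0)h)_j=\int_0^1(h_j\mathbb B-\mathbb B^h)(v)f(v-t_j)\,dv+O(\delta^2).$$
Replacing $\widehat a$ by $a$ in this term costs $O(\eta n^{-1/2})$ in mean. This gives the first part of $\mathbb L$.

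For the other term,
$$((\widehat{\mathsf L}-\mathsf L^1)h)_j=\int_0^1(h_j\widehat B-\widehat B^h)\,d(\bar F_j^{(2)}-\bar F_j).$$
Given the first groups, these variables are centred and one-dependent, with variances $O(1/N)$. Replacing $\widehat a$ by $a^1$ thus costs $O(\varrho/\sqrt N)$ in mean.

The vector $a^1$ depends only on the first groups. Hence replacing $a_j^1(h_j\widehat B-\widehat B^h)$ by $a_j(h_j\beta_n-\beta_n^h)$ produces a conditionally centred error. Its conditional standard deviation is at most
$$C(NJ)^{-1/2}\big(\eta+\sup|\mathbb B|+\sup|\mathbb B^h|\big).$$
The lemma follows from (7.1) and (7.6). □

We work on $\Omega$ from now on, and include $1_\Omega$ in expectations without writing it. Let $\mathbb A$ be $\widehat A$ minus its expectation given the first and second groups. By (7.5) and (7.6), that expectation has density $B_n+R$, where
$$R(v)=\langle\widehat a-a,f(v-\cdot)\rangle+O(\delta^2f^*(v)),\qquad E|R(v)|\le Cn^{-1/2}f^*(v). \tag{7.9}$$
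Consequently,
$$\widetilde\Lambda(z)-z=\int_0^z\frac{d\mathbb A}{\widehat B_+}+\int_0^z\frac{B_n-\widehat B_+}{\widehat B_+}\,dv+\int_0^z\frac R{\widehat B_+}\,dv=:\mathcal E_1+\mathcal E_2+\mathcal E_3, \tag{7.10}$$
and
$$\widehat\Lambda(z)-z=\frac{\{\widetilde\Lambda(z)-z\}-z\{\widetilde\Lambda(1)-1\}}{\widetilde\Lambda(1)}. \tag{7.11}$$
An observation in the third group of block $j$ has mass $\widehat a_j^*/(NJ)$ under $\widehat A$, where $\widehat a_j^*=(\widehat a_{j-1}+\widehat a_j)/2$ and $\widehat a_0=\widehat a_J=0$. Define $a_j^*$ in the same way.

**Proof of Theorem 5.1.** On $\mathcal Y_0$, $\widehat B\to B$ uniformly in probability and $B$ is bounded below. So $\widehat B_+=\widehat B$ there with probability tending to one.

Apply Lemma 7.1, given the first and second groups, to $\mathcal E_1$. Apply (7.6) to $\mathcal E_2$, and Lemma 7.2 with Fubini's theorem to $\mathcal E_3$. Uniformly on $\mathcal Y_0$, we obtain
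$$\widetilde\Lambda(z)-z=\frac1J\sum_ja_j\int_0^z\frac{d(\bar F_j^{(3)}-\bar F_j)}B-\int_0^z\frac{\mathbb B}B\,dv+\mathbb L(\chi_z)+o_P(n^{-1/2}). \tag{7.12}$$

Fix $z$. The functions (7.7) for $\chi=\chi_z$ are bounded and equicontinuous. Every subsequential limit solves (5.1), and by (7.7) the convergence is in $C^1$. The difference of two solutions of (5.1) is constant, as one sees by evaluating the homogeneous equation at a maximum point. Adding a constant to $h$ changes neither $\mathbb L$ nor the $\psi_{i,z}$.

Along such a subsequence, $\beta_n^h\to\beta^h$ uniformly. Also, for $1<j<J$,
$$b_j^h=b_jh_{j-1}-Jw_j(h_j-h_{j-1}),$$
and this converges to $b^h(u)$ for almost every $u$, with $j$ chosen as after (7.2).

The leading part of (7.12) is a sum of independent centred variables bounded by $C/n$. By dominated convergence and $NJ/n\to1/4$, its covariance multiplied by $n$ tends to that of $\mathcal N_0$. The Lindeberg theorem gives finite-dimensional convergence.

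After multiplication by $\sqrt n$, the first term of (7.12) is a weighted empirical distribution process with bounded weights and bounded densities. It is asymptotically tight by the bracketing central limit theorem for independent summands (van der Vaart and Wellner, 1996, Theorem 2.11.9). The next two terms are continuous and have mean square increments $O(|z-z'|^2)$, so they are tight by Kolmogorov's criterion. Now use (7.11). □

### 7.2. The tails

We treat $z\ge0$. The left tail follows by reflection, since $\sum b_j=0$ gives $\widehat B(v)=-(NJ)^{-1}\sum_{(1)}b_j1_{\{Z\le v\}}$. Put
$$S=t_+-T,\qquad\Delta=t_+-t_-,\qquad\omega(z)=\min\{1,\kappa(z-t_+)\}.$$
Define $z_k$ by $1-G(z_k)=2^{-k}\{1-G(0)\}$, and call $I_k=(z_{k-1},z_k]$, $k\ge1$, the $k$th cell. Set
$$\tau_k=\tau(z_k),\qquad\sigma_k=2^{k/2}\tau_k(1+\tau_k),\qquad s_k=\frac{\sqrt{n2^{-k}}}{1+\tau_k},\qquad\lambda_k=\sqrt{2^{-k}/n}.$$

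**Lemma 7.3.** *Assume (A1), (A2), (A5) and (A6). For $z\ge0$ and $0\le i\le4$,*
$$\tau\asymp\kappa(z-t_+),\qquad B\asymp\omega g\asymp\frac p{1+\tau},\qquad f^*\le C\omega^{-C}B,$$
$$E[(S+\omega)^if(z-T)]\le C\omega^ig.$$
*On $I_k$ we have $p\asymp2^{-k}$ and $\tau\asymp\tau_k\asymp|I_k|$. For every $\zeta>0$ and $l\le k$, $\tau_l\le C_\zeta2^{\zeta(k-l)}\tau_k$.*

**Proof.** Only large $z$ needs an argument. Write $e=z-t_+$ and $f_{[i]}=f_0\kappa^{-i}$ for $-1\le i\le2$. By (A5), $\kappa'$ tends to a limit in $[0,1)$, and
$$(\log f_{[i]})'=-\frac{1+i\kappa'}\kappa.$$
Thus each $f_{[i]}$ is eventually decreasing. Moreover, $f_{[i]}$ and $\kappa$ vary by bounded factors on $[e-\kappa(e)/2,e+\kappa(e)/2]$. Since $f_{[-1]}'=-(1-\kappa')f_0$ and $f_{[-1]}\to0$, we also have $1-F\asymp f_{[-1]}$.

For every $K$,
$$f_{[i]}(e+s)\le C_Kf_{[i]}(e)(1+s/\omega)^{-K},\qquad0\le s\le\Delta.$$
If $\kappa(e)\ge1$, this follows from monotonicity. If $\kappa(e)<1$ for arbitrarily large $e$, then $\kappa'\to0$. In that case $\kappa(e+s)\le\kappa(e)+s/(2K)$ for large $e$, and integrating the logarithmic derivative proves the bound.

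Let $\pi(s)=P(S\le s)$. By (A6), $\pi(s)\le C(1+s/\omega)^C\pi(\omega)$ and $\pi(\omega)\ge c\omega^C$. Sum over dyadic ranges of $S/\omega$, with $K$ large, for an upper bound. Restrict to $S\le\omega/2$ for a lower bound. For each fixed $l\ge0$ this gives
$$E[(1+S/\omega)^lf_{[i]}(z-T)]\asymp f_{[i]}(e)\pi(\omega). \tag{7.13}$$
In particular, $g\asymp f_0(e)\pi(\omega)$ and $p\asymp\kappa(e)g$, and the moment bound holds.

By (3.1) and (A6), $B\le CE[Sf(z-T)]\le C\omega g$. A change of variable in (3.1) gives
$$B(z)=\int_0^\Delta\pi(s)\{1-\pi(s)\}f(e+s)\,ds.$$
Restricting the integral to $[c\omega/2,c\omega]$, with $c=\min(1,\Delta)/2$, gives $B\ge c'\omega g$. Also $f^*\le Cf_0(e)\omega^{-2}\le C\omega^{-C}B$.

Finally, $x=-\log(1-G(z))$ satisfies $dx/dz\asymp1/\kappa(e)$. So $d\log\kappa(e)/dx$ is bounded and has nonnegative lower limit. This proves the statements about the cells. □

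The lemma implies that, for $l\le k$,
$$\sigma_l\le C2^{-(k-l)/4}\sigma_k,\qquad s_k\le C2^{-(k-l)/4}s_l,\qquad z_k\le C2^{-k/4}\sigma_k. \tag{7.14}$$
On $I_k$, it gives $B\asymp s_k\lambda_k$ and $\omega^{-1}\le C_\zeta2^{\zeta k}$.

Consider the cells with $2^{-k}\ge n^{-2}$. On them $\eta\omega^{-C}\to0$ uniformly, for every fixed $C$. Apply (7.4) to $\chi(t)=F(z-t_-)-F(z-t)$ and use $\sum b_j=0$. This gives, uniformly on these cells,
$$B_n=B+O(\eta f^*)=B\{1+o(1)\}. \tag{7.15}$$
By (7.2) and (A6), $|a_j^*|\le C(S+\eta)$ in block $j$. Hence (7.3) and Lemma 7.3 give, on the same cells,
$$\frac1J\sum_j(|a_j^*|+|\widehat a_j^*|+\eta)^if_j\le C\omega^ig,\qquad0\le i\le4. \tag{7.16}$$

**Proof of Theorem 5.2.** The linear bounds for the empirical distribution function (Shorack and Wellner, 1986, Chapter 10) show that $\widehat p/\max(p,1/n)$ and its reciprocal are $O_P(1)$, uniformly on $\mathcal Y$. Discarding an event in $\mathcal G$ of arbitrarily small probability, we may assume that both are bounded by a constant.

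Call $I_k$ *inner* if $s_k\ge1$, and *outer* otherwise. By (7.14),
$$\sum_{\text{inner}}s_k^{-1}\le C,\qquad\sum_{\text{outer}}s_k\le C. \tag{7.17}$$
Let $O_k$ be the oscillation of $\widetilde\Lambda(z)-z$ on the closure of $I_k$, divided by $\sigma_k/\sqrt n=\tau_k/s_k$.

*Step 1: the denominator on inner cells.* Put $\xi_k=\sup_{I_k}|\mathbb B|/\lambda_k$. Apply Lemma 7.1 with $c_i=b_j1_{\{Z_i>z_{k-1}\}}/(NJ)$. By (7.3), $\sum Ec_i^2\le C\lambda_k^2$ and $\sum Ec_i^4\le C\lambda_k^4/s_k^2$. Hence, for large $M$ and $x\ge1$,
$$E\xi_k^2\le C,\qquad P(\xi_k>Mx)\le8e^{-cMx^2}+CM^{-2}s_k^{-2}. \tag{7.18}$$

If $\xi_k\le cs_k$ for a small $c$, then $\widehat B_+\ge B/4$ on $I_k$. Otherwise, $\widehat B_+\ge c\lambda_k$ gives $B/\widehat B_+\le Cs_k\le C\xi_k$. By (7.17) and (7.18),
$$E\sum_{\text{inner}}\xi_k1_{\{\xi_k>cs_k\}}\le C.$$
Therefore
$$\Theta:=1+\sup_{\text{inner cells}}B/\widehat B_+=O_P(1).$$

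*Step 2: the three terms on inner cells.* For $\mathcal E_1$, condition on the first and second groups and take
$$c_i=\frac{\widehat a_j^*1_{\{Z_i\in I_k\}}}{NJ\,\widehat B_+(Z_i)}.$$
For $l=2,4$, (7.16) and $B\asymp\omega g$ give
$$\sum_iE|c_i|^l\le C\Theta^ln^{1-l}\int_{I_k}g^{1-l}\le C(\Theta\tau_k)^ls_k^{2-2l}. \tag{7.19}$$
By Lemma 7.1, the oscillation of $\mathcal E_1$ is at most $\Theta\xi_k'\tau_k/s_k$, where $\xi_k'$ also satisfies (7.18).

Since $|\widehat B_+-B_n|\le|\mathbb B|+C\lambda_k$, the oscillation of $\mathcal E_2$ is at most $C\Theta(1+\xi_k)\tau_k/s_k$.

The oscillation of $\mathcal E_3$ is at most $\Theta\int_{I_k}|R|/B$. By (7.9) and Lemma 7.3,
$$E\int_{I_k}\frac{|R|}B\le Cn^{-1/2}\tau_k\sup_{I_k}\omega^{-C}\le C2^{-k/4}\frac{\sigma_k}{\sqrt n}. \tag{7.20}$$

*Step 3: outer cells.* With probability tending to one, the cells with $2^{-k}<n^{-2}$ contain no observation. On each other outer cell, (7.16) shows that the total variation of $\widehat A$ has mean at most
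$$C\int_{I_k}B\le C\tau_ks_k\lambda_k\le C\tau_k\lambda_k.$$
Moreover, $\widehat B_+\ge c\lambda_k$ and $|I_k|\le C\tau_k$. Thus, on an event of probability tending to one, every outer $O_k$ is bounded by a variable with mean at most $Cs_k$.

*Step 4: summation.* Steps 2 and 3, together with (7.17), give
$$O_k\le C\Theta(1+\xi_k+\xi_k')1_{\{s_k\ge1\}}+O_k',\qquad\sum_kO_k'=O_P(1).$$
By (7.14), for $z\in I_k$,
$$\frac{\sqrt n|\widetilde\Lambda(z)-z|}{\sigma_k}\le C\sum_{l\le k}2^{-(k-l)/4}O_l. \tag{7.21}$$
The moment bound in (7.18) now proves (i) for $\widetilde\Lambda$.

Next take $x=\sqrt{\log(k+2)}$ in (7.18) and sum over the inner cells. The sum is at most
$$8\sum_{k\ge1}(k+2)^{-cM}+CM^{-2},$$
which tends to zero as $M\to\infty$. Hence $\max_{\text{inner}}(\xi_k+\xi_k')/\sqrt{\log(k+2)}=O_P(1)$. Since $\ell\asymp\sqrt{\log(k+2)}$ on $I_k$, (7.21) proves (ii) for $\widetilde\Lambda$.

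Both statements pass to $\widehat\Lambda$ by (7.11), because $\widetilde\Lambda(1)-1=O_P(n^{-1/2})$ and $|z|\le C\sigma(z)$. The constants used for (i) and (ii) depend only on $Q$, $f_0$, $\kappa$, $C_0$ and the tuning sequences. The probability in (A4) is the same throughout $\mathcal P$. This proves the uniformity over $\mathcal P$.

Finally, (ii), Theorem 5.1 and the portmanteau theorem give $\sup_{\mathcal Y}|\mathcal N|/(\sigma\ell)<\infty$ almost surely. Under the condition in (iii), both $\sqrt n(\widehat\Lambda-\Lambda)/W$ and $\mathcal N/W$ are therefore uniformly small in probability outside a large compact interval. Theorem 5.1 applies on that interval, and (iii) follows. □

**Proof of Theorem 5.3.** Let $y_n\in I_k$, so that $k\to\infty$ and $s_k\to\infty$. Put $\varsigma=\sigma_k/\sqrt n$. By (7.14), the cells up to $I_{k+1}$ are inner and $\sum_{l\le k}1/s_l\to0$. Hence (7.15) and (7.18) imply that $\widehat B/B\to1$ uniformly on $[0,y_n]$ in probability. They also imply that $\widehat B_+=\widehat B$ there with probability tending to one.

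By (7.14) and (7.20), $\mathcal E_3(y_n)$ and the normalization in (7.11) contribute $o_P(\varsigma)$. Also $\mathcal E_2(y_n)=-\int_0^{y_n}\mathbb B/B+o_P(\varsigma)$. In $\mathcal E_1$ we may replace $\widehat a_j^*/\widehat B_+$ by $a_j^*/B$. Indeed, their difference is at most $\{o_P(1)|a_j^*|+O_P(\eta)\}/B$, and $\eta/\omega\to0$, so (7.16) bounds the conditional second moment of the change by $o_P(\varsigma^2)$. Thus
$$\widehat\Lambda(y_n)-y_n=\sum_i(c_i-Ec_i)+o_P(\varsigma),$$
with independent summands
$$c_i=\frac{a_j^*1_{\{0<Z_i\le y_n\}}}{NJ\,B(Z_i)}\ \text{ in the third groups},\qquad c_i=-\frac{b_jH(Z_i)}{NJ}\ \text{ in the first groups}.$$
Here $H(v)=\int_0^{y_n}1_{\{t<v\}}\,dt/B(t)$.

Lemma 7.3 gives $H\le C2^{l/2}\sigma_l$ on $I_l$ for $l\le k$, and $H\asymp2^{k/2}\sigma_k$ on $[y_n,\infty)$. Together with (7.3) and the calculation in (7.19), this gives
$$\sum Ec_i^2\le C\varsigma^2,\qquad\sum Ec_i^4\le C\varsigma^4/s_k^2.$$

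For a lower bound, note that $f_0(z-Q(u))$ is nondecreasing in $u$ when $z$ is large. So $E[b(U)^2f(z-T)]\ge cg(z)$. By (7.4), $J^{-1}\sum b_j^2f_j\ge cg$ on $I_{k+1}$. Integrating over this cell gives $\sum Ec_i^2\ge c\varsigma^2$.

For fixed $l$, the Cauchy–Schwarz inequality gives
$$\sum(Ec_i)^2\le C\sigma_l^2/n+C\{1-F(z_l-t_+)\}\varsigma^2.$$
Letting first $n$ and then $l$ tend to infinity shows that $\sum(Ec_i)^2=o(\varsigma^2)$. Lyapunov's theorem and Chebyshev's inequality now prove the assertions with $\sum c_i^2$ in place of $\widehat v(y_n)$.

Write $\widehat v(y_n)=\sum\widehat c_i^{\,2}$, where $\widehat c_i$ is the estimated version of $c_i$. It remains to show that $\sum(\widehat c_i-c_i)^2=o_P(\varsigma^2)$. For the third groups this follows from the conditional second moment bound above. For the first groups, on $(0,y_n]$,
$$\widetilde\Lambda(1)\,d\widehat H_{y_n}-dH=\frac{d\mathbb A}{\widehat B_+^2}+\Big(\frac{B_n}{\widehat B_+^2}-\frac1B\Big)dv+\frac R{\widehat B_+^2}\,dv.$$
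Apply (7.19), Lemma 7.1 and (7.20), now with an extra factor of order $(s_l\lambda_l)^{-1}$ on $I_l$. Since $\sum_{l\le k}1/s_l\to0$, the oscillation of $\widehat H_{y_n}-H$ on $I_l$ is
$$o_P(1)\frac{\tau_l}{s_l\lambda_l}=o_P(1)2^{l/2}\sigma_l,$$
uniformly in $l\le k$. So $|\widehat H_{y_n}-H|$ is at most $o_P(1)$ times the upper bound used for $H$. Markov's inequality completes the proof. □

**Proof of Theorem 5.4.** We treat the right tail. Fix a large $z$ and write $\kappa_z=\kappa(z-t_+)$. Choose a smooth $\psi\ge0$, supported in $[-1/4,1/4]$, with $\psi(0)=1$. For $0<t\le t_0$, with $t_0$ a small constant, put
$$\Psi(v)=v+t\kappa_z\psi\Big(\frac{v-z}{\kappa_z}\Big),\qquad\Lambda^\circ=\Psi\circ\Lambda.$$
Then $\Psi$ is an increasing diffeomorphism that equals the identity outside $I=[z-\kappa_z/4,z+\kappa_z/4]$. At $y=\Lambda^{-1}(z)$ we have $\Lambda^\circ(y)-\Lambda(y)=t\kappa_z\asymp t\tau(y)$. We keep $m$ and the law of $X$, and choose the error law so that
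$$\chi^2(P^\circ,P)\le\frac{Ct^2p(y)}{\{1+\tau(y)\}^2}. \tag{7.22}$$
In both cases below, $Z$ denotes $\Lambda(Y)$ for the original $\Lambda$.

*Case 1: $\kappa_z\le8\Delta$.* Keep the error law. Under $P^\circ$, the density of $Z$ given $T$ is $f(\Psi(v)-T)\Psi'(v)$. Since $\Psi(v)\ge v$ and $f_0$ is eventually decreasing, the likelihood ratio is bounded. So $\chi^2$ is at most a constant times the squared Hellinger distance.

Put $z'=z-\kappa_z/4$. We have $|(\sqrt f)'|^2\le Cf_{[2]}$, and $f_{[0]}$ and $f_{[2]}$ are eventually decreasing. Hence, by (7.13),
$$\chi^2(P^\circ,P)\le Ct^2\kappa_z\,E\big[\kappa_z^2f_{[2]}(z'-T)+f_{[0]}(z'-T)\big]\le Ct^2\kappa_zg(z)\le Ct^2p(y).$$
This proves (7.22), because $\tau(y)$ is bounded in this case.

*Case 2: $\kappa_z>8\Delta$.* Replace the error by $\Psi(\varepsilon+t_+)-t_+$. Under $P^\circ$, the distribution function of $Z$ given $T$ is $F(\Psi_S(v)-T)$, where
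$$\Psi_S(v)=\Psi^{-1}(\Psi(v)+S)-S=v+\int_0^S\{(\Psi^{-1})'(\Psi(v)+s)-1\}\,ds.$$
The changes in the transformation and in the error thus nearly cancel:
$$|\Psi_S(v)-v|\le Ct,\qquad|\Psi_S'(v)-1|\le Ct/\kappa_z.$$
Moreover, $\Psi_S$ is the identity outside $I'=[z-3\kappa_z/8,z+\kappa_z/4]$, and $|f'/f|\le C/\kappa_z$ on $I'-T$. The likelihood ratio is therefore $1+O(t/\kappa_z)$ on $I'$ and one elsewhere. Since $P(Z\in I')\le Cp(y)$, (7.22) follows.

In both cases the law of $(X,1_{\{Y>0\}})$ and the normalization are unchanged for large $z$. The first three derivatives of $\Psi^{-1}$ are of order at most $1$, $\kappa_z^{-1}$ and $\kappa_z^{-2}$. The functions $f_0$ and $\kappa$ vary by bounded factors on $I-t_+$. Hence the new error density satisfies (A5) with a constant independent of $z$ and $t$. Also, $I$ meets a bounded number of cells, so $p$ and $\sigma$ change by bounded factors. Thus $P^\circ\in\mathcal P$ when $C_1$ is large.

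By (7.22), the Kullback–Leibler divergence between the two sample laws is at most $Ct^2s_n(y)^2$.

For (i), take $z=\Lambda(y_n)$ and $t=c\min\{1,1/s_n(y_n)\}$, with $c$ so small that the divergence is at most $1/4$. The total variation distance is then less than $1/2$. The two values of the transformation differ by at least a constant times $\min(\sigma/\sqrt n,\tau)$. Le Cam's two-point argument proves (i).

For (ii), choose a fixed integer $l$ so large that, for every large $K$, the intervals $I$ centred at the points $z_{li}$, $K<i\le2K$, are disjoint. Fix $K\ge16$. At the $i$th point take $t=c\sqrt{\log K}/s_{li}$, which is admissible for large $n$. For small $c$, independent of $K$, each of these $K$ sample laws has divergence at most $\frac14\log K$ from that of $P$.

At these points $\ell\asymp\sqrt{\log K}$. Any two of the $K$ transformations are therefore separated, in the norm $\sup\sqrt n|\cdot|/W$, by at least a constant times the minimum of $\sigma\ell/W$ over these points. This exceeds $2M$ when $K$ is large. By Fano's inequality (Tsybakov, 2009, Chapter 2), every estimator is at distance more than $M$ from one of them with probability at least
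$$1-\frac{\frac14\log K+\log2}{\log K}\ge\frac12.\qquad\square$$
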